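\documentclass[english]{amsart}
\usepackage{amsthm,amssymb,enumerate}
\usepackage[margin=0.9in]{geometry}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\grad}{grad}
\newcommand{\Hy}{{\mathbb H}^n_{\kappa}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\begin{document}

\title[On curvature-free gradient projection methods]{On curvature-free gradient projection methods and the Fermat--Weber problem on pinched Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the cost of negative curvature in computing constrained means and medians on a Hadamard manifold with sectional curvatures in $[-\Lambda^2\kappa,-\kappa]$, where $\kappa>0$. If the data lie in a ball of radius $R/\sqrt{\kappa}$, every deterministic method that uses only values and gradients needs $\Omega(R/\log R)$ evaluations in the worst case, even for the Fr\'echet mean. This cost disappears when the method may also move along geodesics through individual data points. For the Fermat--Weber problem with any exponent $\sigma\ge1$ and any closed convex constraint set, a randomized gradient projection method reaches expected relative error $\varepsilon$ with $O(\log(1/\varepsilon))$ intrinsic projections and passes over the data. The constant depends only on $\sigma$ and $\Lambda$, and not on $\kappa$, the diameter, the dimension or the data. On hyperbolic space forms the method is made deterministic. The same principle applies to Lipschitz sums of horospherically convex functions with accessible summands. Minimizing such a sum over a compact convex set reduces to a polylogarithmic number of problems on balls of radius $4/\sqrt\kappa$. All bounds assume exact real arithmetic.
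\end{abstract}

\maketitle

\section{Introduction}

Hierarchical data are often represented in spaces of negative curvature, and the most basic computation with such data is that of a center. Let $q_1,\dots,q_m$ be distinct points of a Hadamard manifold $M$, let $\mu_1,\dots,\mu_m$ be positive weights with sum one, let $\sigma\ge1$, and let $C\subseteq M$ be a nonempty closed convex set. The \emph{constrained Fermat--Weber problem} is
\begin{equation}\label{eq:fw}
\min_{p\in C}\ \zeta(p),\qquad \zeta(p):=\sum_{i=1}^m\mu_i\,d^\sigma(p,q_i).
\end{equation}
Its solutions are the constrained medians for $\sigma=1$ and the constrained Fr\'echet mean for $\sigma=2$. Bergmann, Ferreira, N\'emeth and Zhu \cite{BFNZ} found formulas for the intrinsic projection onto several convex subsets of the hyperbolic space form $\Hy$ of curvature $-\kappa$. They proved that the gradient projection method converges to the solution of \eqref{eq:fw} for $\sigma\ge2$, and proposed accelerated variants as the next step. This leads to the question studied here: how many projections and passes over the data does \eqref{eq:fw} require, and how much of that cost is due to curvature?

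The relevant parameter is $R$, the radius of the data multiplied by $\sqrt\kappa$. For the Fr\'echet mean the condition number can be of order $1+R$, and the standard bound for gradient descent is $O((1+R)\log(1/\varepsilon))$ iterations. Projected and proximal gradient methods are studied in \cite{BJJP,FGGL,MRCP}, and the linear rates in \cite{BJJP,MRCP} also depend on the condition number. The interior-point method of Hirai, Nieuwboer and Walter \cite{HNW} computes hyperbolic medians to high accuracy, with a bound on the number of Newton steps that is polynomial in $m$ and $R$. Criscitiello, Nieuwboer and Walter \cite{CNW} showed that the barrier parameters of hyperbolic balls and triangles must grow polynomially with the diameter. Incremental methods \cite{Bacak,GLLN,Sturm} need no curvature bounds, but their general rates are sublinear.

For general convex functions the cost of curvature is unavoidable. Hamilton and Moitra \cite{HM} and Criscitiello and Boumal \cite{CB22,CB23} proved lower bounds of order $R/\log R$, using noisy oracles and specially constructed functions, respectively. For $\ell$-Lipschitz convex functions on a high-dimensional hyperbolic ball of diameter $D$, the subgradient bound $O((1+\sqrt\kappa D)\ell^2D^2/\delta^2)$ of \cite{ZS} for additive error $\delta$ is now known to be optimal among deterministic methods \cite{Cr26,Wu}. Criscitiello and Kim \cite{CK} and Goodwin, Lewis, L\'opez-Acedo and Nicolae \cite{GLLN} recovered Euclidean rates for sums of horospherically convex functions. For such sums, the methods of \cite{CK} assume an oracle for weighted Fr\'echet means. For a single horospherically convex function on hyperbolic space, \cite{CK} also obtains faster rates by localizing the minimizers.

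This paper contains three results.
\begin{enumerate}[(1)]
\item The obstruction already occurs for problem \eqref{eq:fw}. A deterministic method that sees only values and gradients of $\zeta$ needs $\Omega(R/\log R)$ evaluations to get within a factor two of the optimal value (Theorem~\ref{th:lower}). In particular, no such method attains the accelerated order $\sqrt R$ for the Fr\'echet mean.
\item The obstruction disappears for Lipschitz sums of horospherically convex functions, and for their monotone convex compositions, when the subgradients of the summands are available separately. A problem of diameter $D$ then reduces, by a randomized method, to $O(\log^2(\ell D/\delta))$ problems of radius $4/\sqrt\kappa$ (Theorem~\ref{th:ray}). On pinched manifolds, subgradient steps therefore give a complexity that is polylogarithmic in $D$ (Corollary~\ref{cor:ray}).
\item For problem \eqref{eq:fw} on a manifold with curvatures in $[-\Lambda^2\kappa,-\kappa]$, a randomized gradient projection method satisfies
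\[
\E\,\zeta(p_k)-\zeta^*\le 4^\sigma(0.99)^k\zeta^*,
\]
where $\zeta^*$ is the optimal value. The number of projections and passes over the data in one iteration depends only on $\sigma$ and $\Lambda$ (Theorem~\ref{th:main}). On $\Hy$ the method can be made deterministic, with $O(mn)$ arithmetic operations per iteration besides the projections (Theorem~\ref{th:det}).
\end{enumerate}
The third result is the main one. It requires no strong convexity, no separation of the solution from the data, and no regularity or boundedness of $C$. To our knowledge, no published method for \eqref{eq:fw} has a guaranteed linear rate independent of $R$, even when $C=\Hy$ and $\sigma=2$.

The upper bounds rest on one observation. If the solution is far away, then a fixed proportion of the geodesics from the current point to the data, suitably weighted, stay close to the geodesic to the solution. Moreover, their deviation is controlled by the decrease of $\zeta$ along that geodesic. They therefore predict a long step most accurately where $\zeta$ is flattest, which is where gradient steps are slow. That a sum of Euclidean distances has at most one badly conditioned direction is the key idea of the nearly linear time algorithm of Cohen, Lee, Miller, Pachocki and Sidford \cite{CLMPS}, and it motivates our estimates at small scales. Our correction step uses Weiszfeld's majorization with Huber-type smoothing; see \cite{BS}, and see \cite{Lou} for a hyperbolic majorization method.

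The paper is organized as follows. Section~\ref{sec:basic} collects the geometric tools, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:ray} treats sums of horospherically convex functions. Section~\ref{sec:fw} presents and analyzes the method for \eqref{eq:fw}, and Section~\ref{sec:det} removes its randomness on $\Hy$. Section~\ref{sec:concl} contains final remarks.

\subsection{Notation}
Convexity always means geodesic convexity. We write $[x,y]$ for the geodesic segment from $x$ to $y$, $\bar B(x,r)$ for a closed ball, and $P_C$ for the intrinsic projection onto $C$. The notation $a\lesssim b$ means $a\le Kb$ with $K$ depending only on $\sigma$ and $\Lambda$. Arithmetic, comparisons and elementary functions are exact and have unit cost. A \emph{pass over the data} consists of $O(m)$ evaluations of the maps $\exp$ and $\log$ of $M$ and $O(m)$ operations on scalars and tangent vectors. One evaluation of $\zeta$ and its gradient is a pass. On $\Hy$ a pass costs $O(mn)$ arithmetic operations, by the formulas in \cite[Section~2]{BFNZ}.

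\section{Basic results about pinched Hadamard manifolds}\label{sec:basic}

Throughout, $M$ is a Hadamard manifold of dimension $n\ge2$ whose sectional curvatures lie in $[-\Lambda^2\kappa,-\kappa]$, where $\kappa>0$ and $\Lambda\ge1$. The case $\Lambda=1$ is $\Hy$, and $\Lambda=2$ covers all rank-one symmetric spaces of noncompact type. Multiplying distances by $\sqrt\kappa$ changes neither projections nor relative errors. \emph{All lemmas, propositions, algorithms and proofs are therefore written for $\kappa=1$.}

Distance functions on $M$ are convex, $M$ is a CAT$(-1)$ space, and
\begin{equation}\label{eq:proj}
d^2(w,u)\ge d^2(w,P_C(w))+d^2(P_C(w),u),\qquad w\in M,\ u\in C;
\end{equation}
see \cite{BH}. In the next lemma, the upper bound in (i) is the trigonometric inequality of Zhang and Sra \cite{ZS}, combined with $s\coth s-1\le\min\{s,s^2\}$. The other statements are the standard hinge and Hessian comparison theorems \cite{Sakai}.

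\begin{lemma}\label{le:comp}
The following statements hold.
\begin{enumerate}[(i)]
\item If $x,y,z\in M$ and $r=d(x,y)$, then
\[
0\le d^2(y,z)-\|\log_xy-\log_xz\|^2\le\min\{\Lambda r,\Lambda^2r^2\}\,d^2(x,z).
\]
\item If $u,v\in T_xM$ are unit vectors, $t>0$ and $\xi=d(\exp_x(tu),\exp_x(tv))$, then
\[
\sinh(t)\|u-v\|\le2\sinh(\xi/2),\qquad \xi\le\Lambda^{-1}\sinh(\Lambda t)\|u-v\|.
\]
The first inequality is an equality when $\Lambda=1$.
\item If $\gamma$ is a unit speed geodesic not passing through $q$ and $g(s)=d(q,\gamma(s))$, then
\[
\max\{1,1/g\}(1-g'^2)\le g''\le(\Lambda+1/g)(1-g'^2).
\]
\end{enumerate}
\end{lemma}

By (i), the gradient of $d^2(\cdot,q)-d^2(\cdot,x)$ has norm at most $2d(x,q)$. Hence
\begin{equation}\label{eq:quad}
|d^2(y,q)-d^2(z,q)|\le2\,d(x,q)\,d(y,z)\qquad\text{whenever } d(x,y)=d(x,z).
\end{equation}

The next lemma compares a given geodesic from $x$ with the geodesic from $x$ through a point $q$.

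\begin{lemma}\label{le:ray}
Let $u,v\in T_xM$ be unit vectors making an angle $\theta$, and let $\rho,t>0$. Put $\gamma(s)=\exp_x(sv)$, $q=\exp_x(\rho u)$ and $g(s)=d(q,\gamma(s))$, and define
\[
X(s):=s+g(s)-\rho,\qquad \chi:=g(0)+g(2t)-2g(t),\qquad \xi:=d(\gamma(t),\exp_x(tu)).
\]
\begin{enumerate}[(i)]
\item We have $\chi\gtrsim\min\{\rho,t,1\}^2(1+1/\rho)\sin^2\theta$.
\item If $g(s)-g(t)\le(s-t)/2$ for some $s>t$, then $X(t)\le3$. If in addition $\rho\ge t$, then $\xi\le4$.
\item If $\rho\ge t\ge\max\{2,2\xi\}$, then $e^{-\xi}\xi^2\le\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Item (i).} If $q$ lies on $\gamma$, then $\sin\theta=0$ and $\chi\ge0$. Otherwise put $S=1-g'^2$, so that $S(0)=\sin^2\theta$, and let $s_0=\min\{\rho,t,1\}/2$. On $[0,s_0]$ we have $\rho/2\le g\le3\rho/2$. Lemma~\ref{le:comp}(iii) gives $|S'|\le2(\Lambda+2/\rho)S$ on this interval. Hence $S\ge e^{-\Lambda-2}\sin^2\theta$ and $g''\gtrsim(1+1/\rho)\sin^2\theta$ there. The claim follows from $\chi=\int_0^{2t}\min\{s,2t-s\}g''(s)\,ds$.

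For the other items we need two inequalities. The function $X$ is convex, $X(0)=0$, and its right derivative $Y$ takes values in $[0,2]$. If $q$ is not on $\gamma$, then $Y'\ge Y(2-Y)\ge(2-Y(t))Y$ on $[0,t]$. Integration gives
\begin{equation}\label{eq:XY}
(2-Y(t))X(t)\le Y(t).
\end{equation}
If $q$ is on $\gamma$, then $Y$ takes only the values $0$ and $2$, and \eqref{eq:XY} still holds.

Next let $\rho\ge t$, so that $\exp_x(tu)\in[x,q]$. Let $\bar\theta$ be the angle corresponding to $x$ in the hyperbolic comparison triangle of $x,\gamma(t),q$. The CAT$(-1)$ inequality and the cosine law give
\begin{equation}\label{eq:xiX}
\cosh\xi-1\le\sinh^2(t)(1-\cos\bar\theta)=\frac{\sinh t}{\sinh\rho}\big(\cosh g(t)-\cosh(\rho-t)\big)\le\frac{e^{X(t)}-1}{2}.
\end{equation}
The last step uses $g(t)=\rho-t+X(t)$ and $\sinh t/\sinh\rho\le e^{t-\rho}$.

\emph{Item (ii).} Convexity of $g$ gives $Y(t)\le3/2$, so $X(t)\le3$ by \eqref{eq:XY}. If $\rho\ge t$, then \eqref{eq:xiX} gives $\cosh\xi\le(e^3+1)/2<\cosh4$.

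\emph{Item (iii).} The triangle inequality gives $X(t)\le\xi\le t/2$. We claim that $X(t)\le tY(t)/2$. This is clear if $Y(t)\ge1$, and otherwise it follows from \eqref{eq:XY} and $t\ge2$. Thus
\[
\chi=X(2t)-2X(t)\ge tY(t)-X(t)\ge X(t).
\]
By \eqref{eq:xiX}, $\xi^2\le e^{X(t)}-1\le e^{\xi}X(t)\le e^\xi\chi$.
\end{proof}

\section{A lower bound for methods that aggregate the data}\label{sec:lower}

In this section we show that deterministic gradient methods cannot avoid the cost of curvature in \eqref{eq:fw}. The result applies to the following larger class.

\begin{definition}
A \emph{sum query of size $b$} specifies an arbitrary map $\phi:M\to\R^b$ and returns $\sum_i\mu_i\phi(q_i)$. An \emph{aggregating method} is a deterministic algorithm that knows $M$, $C$ and $\sigma$, and accesses the data only through adaptively chosen sum queries.
\end{definition}

The value and gradient of $\zeta$ at a point form a sum query of size $n+1$. For $\sigma=1$ we use the usual convention that a term contributes the subgradient zero at its own data point. The proof below uses a packing of the ball, as in \cite{CB22,HM}. Instead of perturbing the objective, it only varies the weights, through a volume argument related to those used in sparse recovery \cite{DIPW}.

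\begin{theorem}\label{th:lower}
For every $\sigma\ge1$ there is $R_0$ with the following property. Let $C=\bar B(o,R/\sqrt\kappa)$ with $R\ge R_0$, let $b\ge n$, and let
\[
N\le\frac{nR}{32\,b\ln R}.
\]
For every aggregating method that makes $N$ queries of size $b$, there is an instance of \eqref{eq:fw} with at most $Nb+1$ data points, all in $C$, on which its output $p$ satisfies $\zeta(p)>2\zeta^*$.
\end{theorem}

\begin{proof}
A maximal $2e^{-R/2}$-separated subset of the unit ball of $\R^{n-1}$ has at least $(e^{R/2}/2)^{n-1}\ge e^{nR/8}$ points. Lifting it to a hemisphere gives $Q:=\lceil e^{nR/8}\rceil$ unit vectors $u\in T_oM$ with mutual distances at least $2e^{-R/2}$. Let $\mathcal Z$ be the set of the points $\exp_o(Ru)$. Since $e^{-R/2}\sinh R\ge\sinh(R/2)$, Lemma~\ref{le:comp}(ii) shows that distinct points of $\mathcal Z$ are at distance at least $R$. Put $\tau=4^{-\sigma-1}$ and $\nu=\lceil\tau^{-1}\ln Q\rceil$.

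We choose the answers to the queries one at a time. Let $\mathcal S_j$ be the polytope of probability measures on $\mathcal Z$ that are consistent with the first $j$ answers, and define
\[
w_j(z):=\max_{\mu\in\mathcal S_j}\mu(z),\qquad \Phi_j:=\sum_{z\in\mathcal Z}w_j(z)^\nu .
\]
Then $\Phi_0=Q$. The next query is a linear map $A$ on $\mathcal S_j$, and $A\mathcal S_j$ is a polytope of dimension at most $b$. For $a\in A\mathcal S_j$ let
\[
w(z,a)=\max\{\mu(z):\mu\in\mathcal S_j,\ A\mu=a\}.
\]
This is a nonnegative concave function of $a$ with maximum $w_j(z)$. For $0\le\lambda\le1$, the set where it is at least $\lambda w_j(z)$ therefore contains a homothetic copy of $A\mathcal S_j$ with ratio $1-\lambda$. If $a$ is uniformly distributed on $A\mathcal S_j$, it follows that
\[
\E\,w(z,a)^\nu\ge w_j(z)^\nu\int_0^1\nu\lambda^{\nu-1}(1-\lambda)^b\,d\lambda=w_j(z)^\nu\binom{\nu+b}{b}^{-1}.
\]
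Since $\nu/b$ is at most a multiple of $R$ depending only on $\sigma$, we have $\binom{\nu+b}{b}\le(e(1+\nu/b))^b\le R^{2b}$ for $R\ge R_0$. Hence some answer $a$ gives $\Phi_{j+1}\ge R^{-2b}\Phi_j$, and we return it.

After $N$ queries, $\Phi_N\ge e^{nR/16}>2$. Since $Q(1-\tau)^\nu\le1$, at least two points $z\in\mathcal Z$ satisfy $w_N(z)>1-\tau$. The output $p$ is the same for all measures in $\mathcal S_N$, and $d(p,z)\ge R/2$ for one of these two points. Choose a vertex $\mu$ of $\mathcal S_N$ that maximizes $\mu(z)$. It has at most $Nb+1$ atoms. For this instance,
\[
\zeta^*\le\zeta(z)\le\tau(2R)^\sigma=\tfrac14(R/2)^\sigma,\qquad \zeta(p)\ge(1-\tau)(R/2)^\sigma>2\zeta^*.\qedhere
\]
\end{proof}

With $b=n+1$, more than $R/(48\ln R)$ evaluations of values and gradients are necessary. This covers the gradient projection method with any deterministic step size rule based on them, as well as its accelerated variants. In fixed dimension the theorem also covers methods that use Hessians. It does not cover methods that read individual data points, whether to initialize or later, and we now turn to those.

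\section{Ray search for sums of horospherically convex functions}\label{sec:ray}

In this section we present the basic mechanism in a general setting. For $0\ne v\in T_xM$, define the scaled Busemann function
\[
B_{x,v}(y):=\|v\|\lim_{r\to\infty}\big(d(y,\exp_x(-rv/\|v\|))-r\big),
\]
and put $B_{x,0}=0$. Following \cite{CK,GLLN}, a function $f$ is \emph{horospherically convex} if for every $x$ there is $v\in T_xM$ with $f\ge f(x)+B_{x,v}$. Distance functions $d(\cdot,q)$ are examples. We consider $f:M\to\R$ under the following assumption.

\begin{itemize}
\item[{\bf(H)}] An evaluation at any $x\in M$ returns $f(x)$ and vectors $v_1,\dots,v_m\in T_xM$ such that $\|\sum_iv_i\|\le\ell$ and $f\ge f(x)+\sum_iB_{x,v_i}$ on $M$.
\end{itemize}

Lemma~\ref{le:comp}(i) gives $B_{x,v}(y)\ge\langle v,\log_xy\rangle$. Thus $\sum_iv_i$ is a subgradient of $f$, and $f$ is convex and $\ell$-Lipschitz. By the subgradient inequality for $\Phi$, vectors as in (H) exist for every $\ell$-Lipschitz function $f=\Phi(f_1,\dots,f_m)$, where the $f_i$ are horospherically convex and $\Phi:\R^m\to\R$ is convex and nondecreasing in each variable. Examples are sums of such functions and the objective $\max_id(\cdot,q_i)$ of the minimum enclosing ball problem.

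Let $C$ have diameter at most $D$, let $f^*=\min_Cf$, and let $0<\delta\le\ell D/2$. A \emph{local solver} receives $w\in C$ and returns $y\in C$ such that
\[
f(y)\le\min\{f(z):z\in C\cap\bar B(w,4/\sqrt\kappa)\}+\delta/24 .
\]

\begin{algorithm}[H]
\caption{Ray search}\label{alg:ray}
\begin{algorithmic}[1]
\State Take $p_0\in C$ and set $k=0$.
\State Compute $v_1,\dots,v_m$ at $p_k$. If they all vanish, return the minimizer $p_k$. Otherwise draw $i$ with probability proportional to $\|v_i\|$, and put $u=-v_i/\|v_i\|$.
\State For each integer $1\le j\le\log_2(12\ell D/\delta)$, call the local solver at $P_C(\exp_{p_k}(2^{-j}Du))$.
\State Let $p_{k+1}$ minimize $f$ among $p_k$ and the returned points. Increase $k$ by one and go to step 2.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:ray}
Assume (H). After $k=\lceil120\ln(\ell D/\delta)\rceil$ iterations, Algorithm~\ref{alg:ray} satisfies $\E f(p_k)-f^*\le2\delta$. It uses $O(\log^2(\ell D/\delta))$ evaluations, projections and calls to the local solver, with an absolute constant.
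\end{theorem}

\begin{proof}
Let $G_k=f(p_k)-f^*$ and suppose $G_k>\delta$. Write $x=p_k$, and let $\gamma:[0,L]\to C$ be the unit speed geodesic from $x$ to a minimizer. Then $\delta/\ell<L\le D$, so one of the radii $t=2^{-j}D$ satisfies $L/12<t\le L/6$.

The random variable $B_{x,v_i}(\gamma(L))/\|v_i\|$ is at least $-L$, and its mean is nonpositive by (H). It is therefore less than $L/4$ with probability at least $1/5$. On this event, take $q=\exp_x(\rho u)$ with $\rho\ge t$ so large that $g(L)-\rho<L/4$, in the notation of Lemma~\ref{le:ray}. Since $g(t)\ge\rho-t$,
\[
g(L)-g(t)\le L/4+t\le(L-t)/2.
\]
Lemma~\ref{le:ray}(ii) and \eqref{eq:proj} give $d(P_C(\exp_x(tu)),\gamma(t))\le4$. By convexity of $f$,
\[
G_{k+1}\le f(\gamma(t))-f^*+\delta/24\le\tfrac{11}{12}G_k+\delta/24\le\tfrac{23}{24}G_k.
\]
The sequence $(G_k)$ is nonincreasing. Hence the expectation of $G_k\mathbf 1_{\{G_k>\delta\}}$ is multiplied by at most $119/120$ in each iteration. Since $G_0\le\ell D$, the result follows.
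\end{proof}

The proof uses only the upper curvature bound. Trying all $m$ rays makes the method deterministic and multiplies the count by $m$. By Theorem~\ref{th:lower} with $\sigma=1$, no deterministic method that receives only $f(x)$ and $\sum_iv_i$ can achieve the bounds of the next corollary.

\begin{corollary}\label{cor:ray}
Under (H), a point $p\in C$ with $\E f(p)-f^*\le2\delta$ can be found with
\[
O\Big(\Big(1+\frac{\Lambda\ell^2}{\kappa\delta^2}\Big)\log^2\frac{\ell D}{\delta}\Big)
\]
evaluations and projections. On $\Hy$, it can also be found with $O(n^2\log^3(\ell D/\delta))$ of them. The constants are absolute.
\end{corollary}

\begin{proof}
We implement the local solver. Put $\delta'=\delta/24$, and let $z$ minimize $f$ on $C\cap\bar B(w,4)$. Starting at $y_0=w$, set $y_{j+1}=P_C(\exp_{y_j}(-\alpha g_j))$, where $g_j$ is the subgradient at $y_j$ and $\alpha=\delta'/(5\Lambda\ell^2)$. If $d(y_j,z)\le4$ and $f(y_j)>f(z)+\delta'$, then Lemma~\ref{le:comp}(i) and \eqref{eq:proj} give
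\[
d^2(y_{j+1},z)\le d^2(y_j,z)-2\alpha\delta'+(1+4\Lambda)\alpha^2\ell^2\le d^2(y_j,z)-\alpha\delta'.
\]
Thus the best of the first $O(1+\Lambda\ell^2/\delta^2)$ iterates is a valid output.

On $\Hy$ we use the ellipsoid method in the Klein model, as in \cite{CMB}. The function $\tilde f=f+\ell\,d(\cdot,C)$ is convex and $2\ell$-Lipschitz, equals $f$ on $C$, and satisfies $f\circ P_C\le\tilde f$. It suffices to minimize it within $\delta'$ on $\bar B(w,\min\{4,D\})$. The Klein chart centered at $w$ maps this set to a Euclidean ball with absolutely bounded distortion, and subgradients define affine cuts. After $O(n^2\log(\ell D/\delta))$ steps, the ellipsoid has smaller volume than the copy of this ball contracted toward a minimizer with ratio $c\delta'/(\ell D)$. Some point of that copy has then been cut off by a subgradient. For a small absolute constant $c$, the corresponding center has error at most $\delta'$.
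\end{proof}

\section{Gradient projection method for the constrained Fermat--Weber problem}\label{sec:fw}

In this section we prove the main result. For problem \eqref{eq:fw}, the prediction is accurate enough for a bounded number of gradient projection steps to replace the local solver. An adaptive radius replaces the search over all scales.

If $m=1$, the solution is $P_C(q_1)$, so assume $m\ge2$. Fix a solution $p^*$, which exists by coercivity. Write $\varphi_i(r)=\mu_ir^\sigma$ and $\rho_i(y)=d(y,q_i)$. Given $x\in C$ and a radius $t>0$, put $\rho_i=\rho_i(x)$ and
\[
W_i:=\varphi_i'(\rho_i+t),\quad W:=\sum_iW_i,\quad h_i:=\frac{W_i}{\rho_i+t},\quad h:=W+\sum_ih_i,\quad \omega(x,t):=t^2h.
\]
The function $t\mapsto\omega(x,t)/t$ is nondecreasing.

\subsection{Predicting the geodesic to a solution}

For $\rho_i>0$ let $u_i=\log_xq_i/\rho_i$ and $w_i=\min\{\rho_i,t,1\}^2(1+1/\rho_i)$. For $\rho_i=0$ let $w_i=0$. Define
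\[
Z:=\sum_iW_iw_i>0,\qquad \pi_i:=W_iw_i/Z .
\]
A \emph{random prediction} is the point $\exp_x(\pm tu_i)$, where $i$ has distribution $\pi$ and the sign is uniform and independent of $i$.

We call the pair $(x,t)$ \emph{admissible} if $x$ is not a solution and $d(x,p^*)\ge2t$. For such a pair, let $\gamma(s)=\exp_x(sv)$ be the unit speed geodesic from $x$ to $p^*$. Define $z$ and $\Delta$ by
\begin{equation}\label{eq:Delta}
z:=\gamma(t),\qquad \Delta:=\zeta(x)-\zeta(z)\ge\frac{t}{d(x,p^*)}\,(\zeta(x)-\zeta^*)>0,
\end{equation}
where the inequality follows from convexity. Let $g_i,X_i,\chi_i,\xi_i,\theta_i$ be the quantities of Lemma~\ref{le:ray} for $q=q_i$. The last two are used only when $\rho_i>0$. We measure the error of a prediction $y$ by
\[
\mathcal E(y):=\sum_ih_i\big(\rho_i(y)-\rho_i(z)\big)^2+h^\flat d^2(y,z),\qquad
h^\flat:=\begin{cases}W,&\sigma\le2,\\ h,&\sigma>2.\end{cases}
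\]

\begin{lemma}\label{le:mass}
Let $(x,t)$ be admissible and let $I=\{i:g_i(2t)\le g_i(t)+t/2\}$. Then
\[
\sum_iW_i\chi_i\lesssim\Delta,\qquad t\sum_{i:\,\rho_i(z)\le t/4}W_i\lesssim\Delta,\qquad \sum_{i\in I}W_i\gtrsim W.
\]
If $\sigma>2$, then also $t^2\sum_ih_i\lesssim\Delta$.
\end{lemma}

\begin{proof}
Let $J_i=\varphi_i(g_i(0))+\varphi_i(g_i(2t))-2\varphi_i(g_i(t))$. By convexity, $J_i\ge\varphi_i'(g_i(t))\chi_i\ge0$. Since $\zeta(\gamma(2t))\le\zeta(z)$, we have $\sum_iJ_i\le\Delta$. We will use
\[
g_i(t)\le\rho_i+t\le g_i(t)+2t.
\]
If $g_i(t)>t/4$, then $\varphi_i'(g_i(t))\gtrsim W_i$, so $J_i\gtrsim W_i\chi_i$. If $g_i(t)\le t/4$, then $g_i(0)$ and $g_i(2t)$ are at least $3t/4$. Hence $J_i\gtrsim\mu_it^\sigma\gtrsim tW_i\ge W_i\chi_i/2$. This proves the first two estimates.

The differences $\varphi_i(g_i(2t))-\varphi_i(g_i(t))$ have a nonpositive sum, and each is at least $-tW_i$. For $i\notin I$, the difference is at least $(t/4)\varphi_i'(g_i(t)+t/4)\gtrsim tW_i$. This proves the third estimate.

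Finally, Lemma~\ref{le:comp}(i) at $z$ gives $g_i(0)^2+g_i(2t)^2\ge2(g_i(t)^2+t^2)$. For $\sigma>2$, convexity of $r\mapsto r^{\sigma/2}$ then yields
\[
J_i\ge2\mu_i\big((g_i(t)^2+t^2)^{\sigma/2}-g_i(t)^\sigma\big)\ge2\mu_it^2(g_i(t)^2+t^2)^{\sigma/2-1}\gtrsim t^2h_i.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:pred}
There is $\alpha=\alpha(\sigma,\Lambda)\in(0,1/4]$ such that the following hold for every admissible pair $(x,t)$.
\begin{enumerate}[(i)]
\item If $d(x,y)=t$ and $\tau=\min\{t,1\}$, then $\mathcal E(y)\lesssim\Delta+Z\,d^2(y,z)/\tau^2$.
\item We have $\sum_i\pi_i\sin^2\theta_i\lesssim\Delta/Z$.
\item If $t\ge12$, then
\[
\sum_{i:\,\rho_i\ge t,\ \xi_i\le4}\pi_i\ge\alpha,\qquad \sum_{i:\,\rho_i\ge t,\ \xi_i\le t/2}\pi_ie^{-\xi_i}\xi_i^2\lesssim\Delta/Z .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Item (i).} We have
\[
|\rho_i(y)-\rho_i(z)|\le\frac{3\rho_i}{\rho_i+t}\,d(y,z).
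\]
For $\rho_i\ge t/2$ this follows from the triangle inequality. For $\rho_i<t/2$ it follows from \eqref{eq:quad}, since $\rho_i(y)+\rho_i(z)\ge t\ge2(\rho_i+t)/3$. Moreover, $\tau\rho_i/(\rho_i+t)\le\min\{\rho_i,\tau\}$, so $\tau^2\rho_i^2/(\rho_i+t)^3\le w_i$. The sum in $\mathcal E(y)$ is therefore at most $9Zd^2(y,z)/\tau^2$.

For $i\in I$ we have $2t-\rho_i\le g_i(2t)\le\rho_i+3t/2$. Hence $\rho_i\ge t/4$ and $w_i\ge\tau^2/16$, and Lemma~\ref{le:mass} gives $W\lesssim Z/\tau^2$. If $\sigma>2$, the remaining term $\sum_ih_id^2(y,z)$ is at most $4t^2\sum_ih_i\lesssim\Delta$.

\emph{Item (ii).} Lemma~\ref{le:ray}(i) gives $w_i\sin^2\theta_i\lesssim\chi_i$. Now apply Lemma~\ref{le:mass}.

\emph{Item (iii).} Let $i\in I$. Since $g_i(t)+g_i(2t)\ge t$, we have $g_i(t)\ge t/4\ge3$. By Lemma~\ref{le:ray}(ii), $X_i(t)\le3$. Thus $\rho_i=t+g_i(t)-X_i(t)\ge t$, and consequently $\xi_i\le4$ and $w_i\ge1$. Since $w_j\le2$ for every $j$, Lemma~\ref{le:mass} gives $\sum_{i\in I}\pi_i\gtrsim1$. The second estimate follows from $\pi_i\le2W_i/Z$ and Lemmas~\ref{le:ray}(iii) and~\ref{le:mass}.
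\end{proof}

\begin{proposition}\label{pr:pred}
There is $B=B(\sigma,\Lambda)$ such that, for every admissible pair, a random prediction $y$ satisfies $\mathcal E(y)\le B\Delta$ with probability at least $\alpha/4$.
\end{proposition}

\begin{proof}
Let $t<12$. By Lemma~\ref{le:pred}(ii) and Markov's inequality, $\sin^2\theta_i\lesssim\Delta/Z$ with probability at least $1/2$. For one of the two signs, $\|{\pm u_i}-v\|^2\le2\sin^2\theta_i$. For that sign, Lemma~\ref{le:comp}(ii) gives $d^2(y,z)\lesssim\tau^2\Delta/Z$.

Let $t\ge12$. By Lemma~\ref{le:pred}(iii) and Markov's inequality, $\xi_i^2\lesssim\Delta/Z$ with probability at least $\alpha/2$. For the positive sign, $d(y,z)=\xi_i$. In both cases Lemma~\ref{le:pred}(i) completes the proof.
\end{proof}

We call $y$ a \emph{good prediction} if $d(x,y)=t$ and $\mathcal E(y)\le B\Delta$.

\subsection{Correction by gradient projection steps}

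Fix any $x\in C$ and $t>0$, and let $\eta\in(0,1/4]$ be a parameter. The constants implicit in $\lesssim$ do not depend on $\eta$. We replace $\varphi_i$ by a function $\psi_i$ as follows.
\begin{itemize}
\item If $\sigma\le2$, put $s=\eta t$. Let $\psi_i(r)=\varphi_i(r)$ for $r\ge s$, and $\psi_i(r)=\varphi_i(s)+\varphi_i'(s)(r^2-s^2)/(2s)$ for $r\le s$. Set $r_i(y)=\max\{\rho_i(y),s\}$.
\item If $\sigma>2$, let $\psi_i=\varphi_i$ on $[0,\rho_i+12t]$, and continue $\psi_i$ along its tangent line. Set $r_i(y)=\rho_i+12t$.
\end{itemize}
The function $F(y)=\sum_i\psi_i(\rho_i(y))$ is convex and continuously differentiable. Its gradient is $-\sum_ia_i\log_yq_i$, where $a_i=\psi_i'(\rho_i(y))/\rho_i(y)$, extended by continuity at $y=q_i$. Define
\[
\bar a_i:=\max\{1,\sigma-1\}\frac{\varphi_i'(r_i(y))}{r_i(y)},\qquad V:=\sum_i\varphi_i'(r_i(y)),\qquad H:=\sum_i\bar a_i+\frac{\Lambda V}{\eta}.
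\]
These quantities depend on $y$. The \emph{gradient projection step} is
\begin{equation}\label{eq:step}
y^+:=P_C\big(\exp_y(-\grad F(y)/H)\big).
\end{equation}

We record some elementary facts. We have $\|\grad F(y)\|\le\sum_ia_i\rho_i(y)\le V$. Also $a_i\le\bar a_i$, with equality if $\sigma\le2$. If $\sigma>2$, then $F=\zeta$ on $\bar B(x,12t)$. If $\sigma\le2$, then concavity of $\varphi_i(\sqrt{\cdot}\,)$ and convexity of $\varphi_i$ give
\begin{equation}\label{eq:smooth}
0\le F(u)-\zeta(u)\le\frac s2\sum_{i:\,\rho_i(u)<s}\varphi_i'(s),\qquad u\in M.
\end{equation}
If $d(x,y)\le3t$, the ratio $r_i(y)/(\rho_i+t)$ lies in $[\eta/5,3]$ for $\sigma\le2$ and in $[1,12]$ for $\sigma>2$. For such $y$ it follows that
\begin{equation}\label{eq:sizes}
h_i\lesssim\bar a_i\lesssim h_i/\eta,\qquad \eta W\lesssim V\lesssim W,\qquad h\lesssim H\lesssim h/\eta .
\end{equation}

\begin{lemma}\label{le:step}
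For all $y\in M$ and $u\in C$,
\begin{align}
Hd^2(y^+,u)+2F(y^+)-2F(u)&\le\sum_ia_i\big(\rho_i(u)-\rho_i(y)\big)^2+\Big(H-\sum_ia_i+\eta\Lambda V\Big)d^2(y,u)\label{eq:A}\\
&\le(H+\eta\Lambda V)\,d^2(y,u).\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
Let $g=\grad F(y)$. For $u\in M$, put $l(u)=F(y)+\langle g,\log_yu\rangle$ and $e_i=\rho_i(u)-\rho_i(y)$, so that $|e_i|\le d(y,u)$. We have
\[
0\le\psi_i(\rho_i(u))-\psi_i(\rho_i(y))-\psi_i'(\rho_i(y))e_i\le\tfrac12\bar a_ie_i^2 .
\]
The upper bound follows from concavity of $\psi_i(\sqrt\cdot\,)$ if $\sigma\le2$, and from the fact that $\psi_i'$ is $\bar a_i$-Lipschitz if $\sigma>2$. Now $\psi_i'(\rho_i(y))e_i=\frac12a_i(\rho_i(u)^2-\rho_i(y)^2-e_i^2)$, and Lemma~\ref{le:comp}(i) gives
\[
0\le\rho_i(u)^2-\rho_i(y)^2+2\langle\log_yq_i,\log_yu\rangle-d^2(y,u)\le\Lambda\rho_i(y)\,d^2(y,u).
\]
Combining these relations and summing over $i$, we obtain
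\begin{equation}\label{eq:model}
2l(u)+\sum_ia_i\big(d^2(y,u)-e_i^2\big)\le2F(u)\le2l(u)+Hd^2(y,u).
\end{equation}

Let $w=\exp_y(-g/H)$. Then $H\Lambda^2d^2(y,w)\le\Lambda^2V^2/H\le\eta\Lambda V$. Lemma~\ref{le:comp}(i), together with the upper bound in \eqref{eq:model} at $y^+$, gives
\begin{align*}
Hd^2(w,y^+)&\ge\|g\|^2/H+2F(y^+)-2F(y),\\
Hd^2(w,u)&\le\|g\|^2/H+2l(u)-2F(y)+(H+\eta\Lambda V)d^2(y,u).
\end{align*}
For $u\in C$, subtract the first inequality from the second, and use \eqref{eq:proj} and the lower bound in \eqref{eq:model}. This proves \eqref{eq:A}. Inequality \eqref{eq:B} follows from $|e_i|\le d(y,u)$.
\end{proof}

The next procedure combines prediction and correction. Its parameters $\eta$, $N$ and $n_0$ will depend only on $\sigma$ and $\Lambda$.

\begin{algorithm}[H]
\caption{$\mathrm{Probe}(x,t)$}\label{alg:probe}
\begin{algorithmic}[1]
\State Draw $n_0$ independent random predictions for $(x,t)$.
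\State From each prediction $y_0$, compute $y_{j+1}=y_j^+$ by \eqref{eq:step} as long as $j<N$ and $d(x,y_j)\le3t$.
\State For every computed $y_j$ with $j\ge1$, output the point $\hat y_j\in[x,y_j]$ at distance $\min\{12t,d(x,y_j)\}$ from $x$.
\end{algorithmic}
\end{algorithm}

All outputs belong to $C\cap\bar B(x,12t)$. Given $c_0>0$, we call an output $y$ \emph{acceptable} if $\zeta(y)\le\zeta(x)$ and
\[
d(x,y)\ge t/2\qquad\text{or}\qquad\zeta(x)-\zeta(y)\ge c_0\,\omega(x,t).
\]

\begin{proposition}\label{pr:probe}
There are $\eta,N,c_0,K_0$, depending only on $\sigma$ and $\Lambda$, with the following properties.
\begin{enumerate}[(i)]
\item If $d(x,p^*)\le4t$, then every output $y$ satisfies $\zeta(y)-\zeta^*\le K_0\,\omega(x,t)$.
\item If $(x,t)$ is admissible and one of the predictions is good, then some output is acceptable. If in addition $d(x,p^*)\le4t$, then some output $y$ satisfies $\zeta(y)-\zeta^*\le\frac78(\zeta(x)-\zeta^*)$.
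\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Item (i).} Let $d(x,y)\le3t$, so that $d(y,p^*)\le7t$. We claim that $F\ge\zeta^*$ on $C$ and $F(p^*)\le\zeta^*+Ht^2$. For $\sigma>2$ this holds because $F$ is convex and agrees with $\zeta$ near $p^*$. For $\sigma\le2$ it follows from \eqref{eq:smooth} and $s\le t/4$. Indeed, if $\rho_i(p^*)<s$, then $r_i(y)\le8t$ and $\varphi_i'(s)\le a_ir_i(y)\le8ta_i$.

Since $\eta\Lambda V\le H/16$, inequality \eqref{eq:B} with $u=p^*$ gives
\[
Hd^2(y^+,p^*)+2\big(F(y^+)-\zeta^*\big)\le55Ht^2.
\]
Both terms on the left are nonnegative. Hence $d(x,y^+)<12t$, so step 3 does not move $y^+$, and $\zeta(y^+)\le F(y^+)\le\zeta^*+28Ht^2$. By \eqref{eq:sizes}, item (i) holds with $K_0\lesssim1/\eta$.

\emph{Item (ii).} Let $y_0$ be good. Lemma~\ref{le:mass} and \eqref{eq:smooth} give $F(z)-\zeta(z)\lesssim\eta\Delta$. Also $Wd^2(y_0,z)\le B\Delta$. By \eqref{eq:sizes}, we can fix $\eta=\eta(\sigma,\Lambda)$ so that
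\[
F(z)\le\zeta(z)+\Delta/4,\qquad \eta\Lambda V(y)\,d^2(y_0,z)\le\Delta/4\quad\text{for all }y\in\bar B(x,3t).
\]
If $d(y_j,z)\le d(y_0,z)$, then $d(x,y_j)\le3t$, because $d(y_0,z)\le2t$. In that case \eqref{eq:B} gives
\begin{equation}\label{eq:C}
H(y_j)\big(d^2(y_{j+1},z)-d^2(y_j,z)\big)\le\Delta/4+2F(z)-2F(y_{j+1}).
\end{equation}
For the first step we need a stronger bound. Apply \eqref{eq:A} if $\sigma\le2$, noting that then $H-\sum_ia_i=\Lambda V/\eta$, and apply \eqref{eq:B} if $\sigma>2$. By \eqref{eq:sizes}, the right-hand side is $\lesssim\mathcal E(y_0)/\eta$ in both cases. Thus, for some $K_1=K_1(\sigma,\Lambda)$,
\begin{equation}\label{eq:D}
H(y_0)\,d^2(y_1,z)\le K_1\Delta/\eta+2F(z)-2F(y_1).
\end{equation}

Call an index $j\ge1$ \emph{final} if $F(y_j)<F(z)+\Delta/4$. If $j+1$ is not final, the right-hand side of \eqref{eq:C} is at most $-\Delta/4$. By induction, the distances to $z$ decrease before the first final index, and those iterates remain in $\bar B(x,3t)$. If the index $1$ is not final, then $hd^2(y_1,z)\lesssim\Delta/\eta$ by \eqref{eq:D} and \eqref{eq:sizes}. Each further step to a nonfinal index decreases $hd^2(y_j,z)$ by an amount $\gtrsim\eta\Delta$. The first final index is therefore $\lesssim\eta^{-2}$, and we take $N$ at least as large as this bound.

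Let $y$ be the iterate with the first final index, and put $\Gamma=\zeta(x)-F(y)$. Then
\[
\Gamma\ge\tfrac34\Delta+F(z)-F(y)\ge\max\{\Delta/2,\ F(z)-F(y)\}.
\]
We use \eqref{eq:D} if this index is $1$. Otherwise we use \eqref{eq:C} for the last step, together with the bound $hd^2(y_j,z)\lesssim\Delta/\eta$ for the preceding iterate. In both cases $hd^2(y,z)\lesssim\Gamma/\eta$. Hence we can fix $c_0=c_0(\sigma,\Lambda)>0$ so that
\begin{equation}\label{eq:gain}
\Gamma\ge4c_0\,h\,d^2(y,z).
\end{equation}

The output $\hat y$ satisfies $\zeta(\hat y)\le\zeta(x)$. For $\sigma\le2$ this follows from $\zeta(y)\le F(y)\le\zeta(x)$ and convexity of $\zeta$. For $\sigma>2$ it follows from convexity of $F$, which agrees with $\zeta$ at $x$ and $\hat y$. If $d(x,y)\ge t/2$, then $\hat y$ is acceptable. Otherwise $\hat y=y$ and $d(y,z)\ge t/2$. Then \eqref{eq:gain} gives $\zeta(x)-\zeta(y)\ge\Gamma\ge c_0\,\omega(x,t)$, and $y$ is again acceptable.

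Finally, let $d(x,p^*)\le4t$. Then $\hat y=y$ by the proof of (i), and \eqref{eq:Delta} gives $\zeta(x)-\zeta(y)\ge\Delta/2\ge(\zeta(x)-\zeta^*)/8$.
\end{proof}

\subsection{The method with adaptive radius}

Fix an integer $J\ge3$ with $2^{-J}K_0\le c_0/2$. Then fix $n_0$ so that $(2J+3)(1-\alpha/4)^{n_0}\le1/100$. To start the method we use the inductive mean \cite{Sturm}. Put $s_1=q_1$, and let $s_i$ be the point at the fraction $\mu_i/(\mu_1+\dots+\mu_i)$ of the way from $s_{i-1}$ to $q_i$.

\begin{algorithm}[H]
\caption{Gradient projection method with prediction and adaptive radius}\label{alg:main}
\begin{algorithmic}[1]
\State Set $p_0=P_C(s_m)$, $t_0=\zeta(p_0)^{1/\sigma}$ and $k=0$.
\State Run $\mathrm{Probe}(p_k,t_k)$. If no output is acceptable, set $p_{k+1}=p_k$ and $t_{k+1}=t_k/2$, and go to step 5.
\State Take an acceptable output $y$, and let $p'\in[p_k,y]$ be at distance $\min\{t_k/2,d(p_k,y)\}$ from $p_k$. Run $\mathrm{Probe}(p,2^{-j}t_k)$ for $p\in\{p_k,p'\}$ and $j=0,\dots,J$.
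\State Let $p_{k+1}$ minimize $\zeta$ among $p_k$, $p'$ and the outputs of step 3. Set $t_{k+1}=16t_k$.
\State Increase $k$ by one and go to step 2.
\end{algorithmic}
\end{algorithm}

Write $G_k=\zeta(p_k)-\zeta^*$ and $L_k=d(p_k,p^*)$. The sequence $(G_k)$ is nonincreasing, and $L_{k+1}\le L_k+13t_k$. Call an iteration \emph{regular} if each of its probes at an admissible pair has a good prediction. By Proposition~\ref{pr:pred}, an iteration is regular with probability at least $99/100$, conditionally on the past.

\begin{lemma}\label{le:iter}
Suppose that $G_k>0$ and that iteration $k$ is regular.
\begin{enumerate}[(i)]
\item If $t_{k+1}=t_k/2$, then $L_k<2t_k$.
\item If $t_{k+1}=16t_k$ and $L_k\le4t_k$, then $G_{k+1}\le\frac78G_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from Proposition~\ref{pr:probe}(ii). For item (ii), suppose first that $L_k\ge2^{1-J}t_k$. Then one of the radii $t=2^{-j}t_k$ satisfies $2t\le L_k\le4t$, and Proposition~\ref{pr:probe}(ii) applies at $p_k$.

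Now let $L_k<2^{1-J}t_k\le t_k/4$, and let $y$ be the acceptable output used in step 3. If $d(p_k,y)\ge t_k/2$, then $t_k/4\le d(p',p^*)\le t_k$, and $\zeta(p')\le\zeta(p_k)$ by convexity. Either $p'$ is a solution or the preceding argument applies at $p'$.

If $d(p_k,y)<t_k/2$, then acceptability gives $G_k\ge c_0\,\omega(p_k,t_k)$. Proposition~\ref{pr:probe}(i) at the smallest radius yields
\[
G_{k+1}\le K_0\,\omega(p_k,2^{-J}t_k)\le2^{-J}K_0\,\omega(p_k,t_k)\le G_k/2.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
Let $M$ be a Hadamard manifold with sectional curvatures in $[-\Lambda^2\kappa,-\kappa]$, where $\kappa>0$. Let $C\subseteq M$ be nonempty, closed and convex, and let $\sigma\ge1$. Algorithm~\ref{alg:main} generates points $p_k\in C$ such that
\[
\E\,\zeta(p_k)-\zeta^*\le4^\sigma(0.99)^k\,\zeta^*,\qquad k=0,1,\dots
\]
The number of projections and passes over the data in each iteration is bounded in terms of $\sigma$ and $\Lambda$ only. In particular, expected relative error $\varepsilon\in(0,1/2]$ is reached with $O(\log(1/\varepsilon))$ projections and passes, uniformly in $\kappa$, $n$, $C$ and the data.
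\end{theorem}

\begin{proof}
The initialization takes one projection and a bounded number of passes. An iteration contains at most $(2J+3)n_0N$ steps \eqref{eq:step}, which gives the bound on the work.

Convexity of the distance and \eqref{eq:proj} give $d(p_0,p^*)\le\sum_i\mu_id(q_i,p^*)\le(\zeta^*)^{1/\sigma}\le t_0$. The function $\zeta^{1/\sigma}$ is $1$-Lipschitz by Minkowski's inequality. It follows that
\begin{equation}\label{eq:init}
G_0\le t_0^\sigma\le2^\sigma\zeta^*,\qquad G_k\le\sigma t_0^{\sigma-1}L_k .
\end{equation}
Let $\nu_k$ be the least nonnegative integer such that $L_k\le2^{\nu_k+2}t_k$. Then $\nu_0=0$. If the radius is halved, then $\nu_{k+1}\le\nu_k+1$. If it is multiplied by $16$, then $L_{k+1}\le L_k+13t_k$ gives $\nu_{k+1}\le\max\{0,\nu_k-1\}$. Put $\beta=1/30$ and
\[
\Psi_k:=G_k^{1-\beta}\big(32^{\nu_k}t_k\big)^\beta .
\]
These observations show that $\Psi_{k+1}\le16^\beta\Psi_k$ in every iteration.

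We claim that $\Psi_{k+1}\le2^{-\beta}\Psi_k$ in a regular iteration. This is trivial if $G_k=0$. Otherwise there are three cases.
\begin{itemize}
\item If the radius is halved, then $\nu_k=\nu_{k+1}=0$ by Lemma~\ref{le:iter}(i).
\item If the radius increases and $\nu_k\ge1$, then $32^{\nu_k}t_k$ is multiplied by at most $16/32$.
\item If the radius increases and $\nu_k=0$, then Lemma~\ref{le:iter}(ii) gives $\Psi_{k+1}\le(7/8)^{1-\beta}16^\beta\Psi_k\le2^{-\beta}\Psi_k$.
\end{itemize}
This proves the claim. Since $2^{-\beta}+16^\beta/100<0.99$, we obtain $\E\Psi_k\le(0.99)^k\Psi_0$.

By \eqref{eq:init}, $G_k\le4\sigma t_0^{\sigma-1}32^{\nu_k}t_k$, and hence $G_k\le(4\sigma t_0^{\sigma-1})^\beta\Psi_k$. Using \eqref{eq:init} once more, we conclude that
\[
\E G_k\le(4\sigma)^\beta t_0^\sigma(0.99)^k\le4^\sigma(0.99)^k\zeta^*.\qedhere
\]
\end{proof}

\section{A deterministic version on the $\kappa$-hyperbolic space forms}\label{sec:det}

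Randomness enters Algorithm~\ref{alg:main} only through the predictions. In this section we replace them on $\Hy$ by a short deterministic list. The tool is the next lemma. Its proof combines Maurey's sampling argument with the merge-and-reduce technique of \cite{Matousek}, applied to kernel sums as in \cite{Phillips}.

\begin{lemma}\label{le:list}
Fix $\alpha\in(0,1]$ and put $A=1+2\sqrt{\ln(2e/\alpha)}$. Let $v_1,\dots,v_m\in\R^n$ have nonnegative weights $\pi_i$ with sum at most one, and let $\delta>0$. With $O(mn)$ operations, one can deterministically compute a list of $O(1)$ vectors with the following property. Whenever $v\in\R^n$ and the vectors within distance $\delta$ of $v$ have total weight at least $\alpha$, some $u$ in the list satisfies
\[
\alpha\|u-v\|^2\le\sum_{i:\,\|v_i-v\|\le A\delta}\pi_i\|v_i-v\|^2 .
\]
The constants depend only on $\alpha$.
\end{lemma}

\begin{proof}
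The Gaussian kernel is positive definite. Hence there is a map $\phi$ from $\R^n$ to the unit sphere of a Hilbert space with $\langle\phi(a),\phi(b)\rangle=\exp(-\|a-b\|^2/\delta^2)$. We measure the error between two measures by the norm of the difference of their integrals of $\phi$.

A measure with $l$ atoms and mass $w$ can be replaced, with error at most $w/\sqrt r$, by $r$ of its atoms, each of mass $w/r$, with repetitions allowed. To see this, let $\bar\phi$ be the normalized mean of $\phi$. Choose the atoms successively so as to minimize the norm of the running sum of the vectors $\phi(v_i)-\bar\phi$. A random choice would increase the squared norm by at most one in expectation, so the greedy choice increases it by at most one. Using the Gram matrix, this takes $O(l^2n+rl)$ operations.

Put $\epsilon=\alpha/(2e)$ and $r_j=\lceil(4j^2/\epsilon)^2\rceil$. In round $j=1,2,\dots$, if at least $2r_j$ atoms remain, split them into blocks of sizes between $2r_j$ and $4r_j$, and replace each block by $r_j$ atoms. Otherwise replace all remaining atoms by $\lceil4/\epsilon^2\rceil$ atoms and stop. The total error is at most $\sum_j\epsilon/(4j^2)+\epsilon/2\le\epsilon$. Round $j$ handles at most $2^{1-j}m$ atoms, at a cost of $O(r_jn)$ each. The total cost is therefore $O(mn)$.

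Let $\lambda=\sqrt{\ln(2e/\alpha)}$. For each final atom $a$, put in the list the $\pi$-weighted mean of the vectors $v_i$ within distance $(\lambda+1)\delta$ of $a$. If $v$ is as in the statement, then $\sum_i\pi_i\langle\phi(v_i),\phi(v)\rangle\ge\alpha/e$. Some final atom $a$ therefore satisfies $\langle\phi(a),\phi(v)\rangle\ge\alpha/(2e)$, that is, $\|a-v\|\le\lambda\delta$. The vectors averaged for this atom include all those within $\delta$ of $v$, and they all lie within $A\delta$ of $v$. Jensen's inequality completes the proof.
\end{proof}

\begin{theorem}\label{th:det}
Let $C\subseteq\Hy$ be nonempty, closed and convex, let $\sigma\ge1$, and let $0<\varepsilon\le1/2$. A deterministic algorithm finds $p\in C$ with $\zeta(p)\le(1+\varepsilon)\zeta^*$ using $O(\log(1/\varepsilon))$ projections onto $C$ and $O(mn\log(1/\varepsilon))$ further arithmetic operations. The constants depend only on $\sigma$.
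\end{theorem}

\begin{proof}
For each pair $(x,t)$ we construct, with $O(mn)$ operations, a bounded list of points at distance $t$ from $x$. We show that, when $(x,t)$ is admissible, one of these points satisfies $d^2(y,z)\lesssim\tau^2\Delta/Z$, where $\tau=\min\{t,1\}$. By Lemma~\ref{le:pred}(i), this point is a good prediction, provided $B$ is taken large enough before the other constants are chosen. With this list in step 1 of Algorithm~\ref{alg:probe}, every iteration is regular, and the bound of Theorem~\ref{th:main} holds without expectation.

Take $\alpha$ from Lemma~\ref{le:pred} and $A$ from Lemma~\ref{le:list}. Fix $t_*\ge12$, depending only on $\sigma$, with $\sinh(t_*/4)\ge A\sinh2$. We apply Lemma~\ref{le:list} in $T_xM$. Each resulting vector $u$ gives the point $y=\exp_x(t\hat u)$, where $\hat u=u/\|u\|$, or any unit vector if $u=0$. If the list is empty, we use any one unit vector. Since $\|\hat u-v\|\le2\|u-v\|$, Lemma~\ref{le:comp}(ii) gives
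\begin{equation}\label{eq:norm}
d(y,z)\le2\sinh(t)\|u-v\|.
\end{equation}

Suppose that $t\ge t_*$. Use the vectors $u_i$ with $\rho_i\ge t$, the weights $\pi_i$, and $\delta=2\sinh2/\sinh t$. On $\Hy$ we have $\sinh(t)\|u_i-v\|=2\sinh(\xi_i/2)$. Thus $\|u_i-v\|\le\delta$ is equivalent to $\xi_i\le4$, and the hypothesis of Lemma~\ref{le:list} holds by Lemma~\ref{le:pred}(iii). If $\|u_i-v\|\le A\delta$, then $\xi_i\le t_*/2\le t/2$, and hence $\sinh^2(t)\|u_i-v\|^2\lesssim e^{-\xi_i}\xi_i^2$. Lemmas~\ref{le:list} and~\ref{le:pred}(iii), together with \eqref{eq:norm}, give $d^2(y,z)\lesssim\Delta/Z$ for some point of the list.

Suppose that $t<t_*$, so that $\sinh t\lesssim\tau$. Use the vectors $\pm u_i$, each with weight $\pi_i/2$, and $\delta=1/A$. By Lemma~\ref{le:pred}(ii), $S:=\sum_i\pi_i\sin^2\theta_i\lesssim\Delta/Z$. If $S>\delta^2/4$, every point of the list satisfies $d^2(y,z)\le4t^2\lesssim\tau^2S$. If $S\le\delta^2/4$, Markov's inequality shows that the vectors within $\delta$ of $v$ have total weight at least $1/4\ge\alpha$. Every vector $\pm u_i$ within distance $A\delta=1$ of $v$ satisfies $\|{\pm u_i}-v\|^2\le2\sin^2\theta_i$. Lemma~\ref{le:list} and \eqref{eq:norm} then give $d^2(y,z)\lesssim\tau^2S$ for some point of the list. This completes the proof.
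\end{proof}

\section{Conclusions}\label{sec:concl}

The cost of negative curvature in the constrained Fermat--Weber problem depends on how the data are accessed. On $\Hy$, deterministic methods based on values and gradients need $\Omega(R/\log R)$ evaluations for a constant relative error. With predictions taken from individual data points, $O(\log(1/\varepsilon))$ passes and projections suffice for every $R$. The projection formulas of \cite{BFNZ} can be used directly in this method.

The constants in Sections~\ref{sec:fw} and~\ref{sec:det} are large and have not been optimized. We have not studied rounding errors, inexact projections or numerical performance. Theorem~\ref{th:lower} is restricted to deterministic methods, and we do not know whether it extends to randomized gradient methods. Finally, the upper bounds use strictly negative curvature through Lemma~\ref{le:ray}. They do not cover symmetric spaces of higher rank, such as the positive definite matrices, and whether a linear rate independent of the diameter is possible there is left open.

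\end{document}
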